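# On the joint estimation of a signal and of its cross–power spectrum in mildly ill–posed dynamical inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a signal observed through a linear operator, in white Gaussian noise of level $\alpha$, over $P$ disjoint segments. Its cross–power spectrum at a given frequency is estimated by reconstructing the signal, averaging the periodograms and possibly subtracting a fixed offset. We ask whether one reconstruction can attain the optimal worst–case rate for both the signal and the cross–spectrum, and we allow arbitrary nonlinear and randomized methods. The answer is governed by the *memory* $B$ of the method, namely the number of segments that it consults to reconstruct one of them. Assume that the singular values decay like $j^{-b}$, that the signal has smoothness $s>1/2$, and that $P$ is at most polynomial in $1/\alpha$ as $\alpha\to0$. We prove that: (i) every method with $B=1$ that is optimal for the signal misses the optimal rate for the cross–spectrum by a factor of order at least $P^{2s/(2s+2b+1)}$; (ii) for $P\le\alpha^{-(8b+2)}$, the two rates can be attained together if and only if $B\gtrsim P^{(2b+1)/(2s+2b+1)}$; (iii) with $B=P$ they can always be attained together, with no offset. When $4sb\ge 2b+1$ we determine, up to constants, the trade–off between the two errors for every $B$.

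*Keywords*: regularization theory, cross–power spectrum, minimax rates, nonlinear reconstruction, functional connectivity.

## 1. Introduction

The solution of a dynamical inverse problem is often put to two uses: it is read as an estimate of the hidden signal, and it is the input from which dependencies between the components of the signal are computed. In magneto/electro–encephalography (M/EEG), for instance, functional connectivity is usually derived from the cross–power spectrum of the reconstructed source time courses.

These two uses are known to compete. Hincapié et al. [8] found in simulations that coherence calls for much less regularization than power. Vallarino, Sommariva, Piana and Sorrentino [16] gave an explanation for white Gaussian signals. They proved that the best Tikhonov parameter for the cross–spectrum is less than half the best one for the signal, whereas the two parameters agree for truncated SVD (tSVD). They also argued that the two–step approach may be inferior to a direct estimate of the cross–spectrum. Signals with temporal structure were studied numerically in [17], and direct estimators were developed in [2, 14]. In the related problem of covariance estimation, Lila et al. [10] point out that reconstructing each sample separately discards information.

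These works concern particular algorithms. They leave open whether the conflict is a defect of linear filters, which a sparse, Bayesian or learned reconstruction could remove, or a feature of the two–step approach itself. In this work we therefore pose the question of [16] for all inverse methods at once: if the signal must be reconstructed with error at most $D$, how accurate can the cross–spectrum of the reconstruction be?

We will prove that the answer depends on the number $B$ of segments that the method may consult to reconstruct each of the $P$ segments. Suppose that the singular values are of order $j^{-b}$, the signal has smoothness $s$ with $4sb\ge2b+1$, the noise level $\alpha$ is small, and $P$ is at most polynomial in $1/\alpha$. If a fixed offset may be subtracted, the least worst–case squared error for the cross–spectrum is of order

$$
\Big(\frac{\alpha^2}{P}\Big)^{\frac{2s}{2s+2b+1}}+\Big(\frac{\alpha^2}{BD}\Big)^{\frac{2s}{2b+1}}+\Big(\frac{\alpha^4}{BD^2}\Big)^{\frac{4s}{4b+3}} \tag{1}
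$$

for all $D$ between a constant multiple of the optimal signal error and $1$. The first term is the best that any estimator can achieve, including one–step estimators. The other two are the cost of limited memory. In particular, as $P\to\infty$ no method that treats segments separately is optimal for both purposes, while an explicit method that pools enough segments is.

Several ideas that we use have precedents. The lower bounds are bias–variance inequalities in the spirit of [4, 12]. The need to undersmooth local estimates before averaging is familiar from distributed regression [20], and estimators that stay optimal when plugged into functionals are studied in [1]. Pooled denoising is analysed in [5] for low–rank signals. The adjustment of estimates to a prescribed covariance, used in Section 5, comes from constrained Bayes estimation [9, 11] and from the distortion–perception trade–off [6]. To our knowledge, the trade–off (1) and the resulting memory threshold are new.

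In Section 2 we formalize the question. In Section 3 we prove lower bounds for arbitrary methods. In Section 4 we construct a matching method and state the main results. In Section 5 we give conditions under which the offset is unnecessary. Section 6 discusses limitations and open problems.

## 2. Definition of the problem

Let $\mathbf y(t)=\mathbf G\mathbf x(t)+\mathbf n(t)$, where $\mathbf n$ is Gaussian noise of level $\alpha$, white in space and time and independent of $\mathbf x$. The operator $\mathbf G$ is compact and injective between real Hilbert spaces. Its singular system $(\sigma_j,\mathbf u_j,\mathbf v_j)$ has non–increasing $\sigma_j\asymp j^{-b}$, with $b>0$.

We divide the record into $P$ disjoint segments of length $L$ and fix an integer frequency $0<f<L/2$. Let $x_{jp}$ and $z_{jp}$ be the unitary discrete Fourier coefficients, at frequency $f$ and on segment $p$, of $\langle\mathbf v_j,\mathbf x(t)\rangle$ and $\sigma_j^{-1}\langle\mathbf u_j,\mathbf y(t)\rangle$. Then

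$$
z_{jp}=x_{jp}+e_{jp},\qquad e_{jp}=\sqrt{\tau_j}\,w_{jp},\qquad \tau_j=\alpha^2/\sigma_j^2\asymp\alpha^2j^{2b}, \tag{2}
$$

where the $w_{jp}$ are independent standard circular complex Gaussians. We write $x_j$ for the rows of $x=(x_{jp})$ and $x^p$ for its columns. As in [16], the target is the Welch cross–spectrum [19] of the realized signal, here with a rectangular window:

$$
S^x=\frac1P\,xx^*=\frac1P\sum_{p=1}^Px^p(x^p)^*.
$$

Fix $s>1/2$. The class $\mathcal X$ consists of all signals, deterministic or random, such that

$$
\mathbb E\,\kappa(x)^2\le1,\qquad \kappa(x)=\sum_j j^{2s}S^x_{jj}.
$$

This is an averaged form of the usual Hölder source condition [3]. It requires neither stationarity nor Gaussianity.

**Definition 1.** A method $\hat x$ has *memory* $B$ if, for each $p$, there is a fixed set $N(p)$ of $B$ segments such that $\hat x^p$ is a measurable function of the data recorded on $N(p)$ and of an auxiliary random variable independent of signal and noise.

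The sets $N(p)$ may overlap, and the method may use all frequencies. Memory $1$ covers tSVD, Tikhonov, sparse and Bayesian solvers, and networks trained on independent data, whenever they are applied and tuned segment by segment or have fixed parameters. Memory $P$ is no restriction.

**Definition 2.** An *offset* $Q$ is a deterministic Hermitian Hilbert–Schmidt matrix. The reconstruction errors are

$$
\varepsilon_{\mathbf x}=\sup_{\mathcal X}\frac1P\,\mathbb E\|\hat x-x\|_F^2,\qquad
\varepsilon_{\mathbf S}=\sup_{\mathcal X}\mathbb E\|S^{\hat x}-Q-S^x\|_F^2 .
$$

We denote by $\varepsilon_{\mathbf I}\le\varepsilon_{\mathbf S}$ the error obtained by keeping only the entrywise imaginary part of $S^{\hat x}-Q-S^x$. Finally, $\mathcal E(D,B)$ is the infimum of $\varepsilon_{\mathbf S}$ over all offsets and all methods with memory $B$ and $\varepsilon_{\mathbf x}\le D$.

The two–step estimate of [16] has $Q=0$. Allowing an offset ensures that our lower bounds cannot be avoided by subtracting the spectrum of the reconstructed noise.

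Throughout, $1\le B\le P\le\alpha^{-\nu}$ for a fixed $\nu$, and $\alpha$ is sufficiently small. Constants may depend on $s,b,\nu$ and on the constants in $\sigma_j\asymp j^{-b}$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ denote the Euclidean or operator norm, the Frobenius norm and the trace norm. We set

$$
r=2s+2b+1,\qquad n_*=\alpha^{-2/r},\qquad D_*=n_*^{-2s}=\alpha^2n_*^{2b+1},\qquad E_*=D_*P^{-2s/r},
$$

and, for $D_*\le D\le1$,

$$
K_1=\Big(\frac P{\alpha^2}\Big)^{1/r},\qquad K_2=\Big(\frac{BD}{\alpha^2}\Big)^{1/(2b+1)},\qquad K_3=\Big(\frac{BD^2}{\alpha^4}\Big)^{1/(2b+3/2)}.
$$

All three are at least $n_*$. The terms of (1) are $K_1^{-2s}=E_*$, $K_2^{-2s}$ and $K_3^{-2s}$. Directly from the definitions,

$$
K_3\le K_2\quad\Longrightarrow\quad K_3^{1/2}\ge D/\alpha^2\ge n_*^{2b+1}\quad\text{and}\quad B\ge K_3^{2b+1/2}. \tag{3}
$$

We will see that $D_*$ and $E_*$ are the optimal rates for the two problems taken separately. Our question is then: what is the order of $\mathcal E(D,B)$, and for which $B$ can $D_*$ and $E_*$ be attained together?

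## 3. Reconstruction errors with limited memory

In this section we bound $\varepsilon_{\mathbf I}$ from below. We use the weak moment condition

$$
\sup_{\mathcal X}\max_p\mathbb E\|\hat x^p\|^4\le\alpha^{-\mu}\quad\text{for some fixed }\mu, \tag{4}
$$

and the required smallness of $\alpha$ may depend on $\mu$. This condition will be removed when we pass to $\varepsilon_{\mathbf S}$. All the signals used below vanish at frequencies other than $\pm f$, so the data at those frequencies are independent noise.

**Proposition 1.** *(i) Every method has $\varepsilon_{\mathbf x}\gtrsim D_*$, and every estimator of $\operatorname{Im}S^x$ has worst–case mean squared error $\gtrsim E_*$.*

*(ii) Let $D_*\le D\le1$. If a method has memory $B$, satisfies (4) and has $\varepsilon_{\mathbf x}\le D$, then $\varepsilon_{\mathbf I}\gtrsim K_2^{-2s}$ for every offset.*

*Proof.* For an integer $d$, let $J=\{d+1,\dots,2d\}$, $\tau=\tau_{d+1}$ and $a=(2d)^{-s}/2$. Let $\eta$ be uniform on $\{\pm d^{-1/2}\}^J$. In every segment put

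$$
x_{1p}=\tfrac12,\qquad x_{jp}=\mathrm i\,a\eta_j\quad(j\in J),
$$

and let the other components vanish. This signal belongs to $\mathcal X$, and $\operatorname{Im}S^x_{j1}=a\eta_j/2$ for $j\in J$.

Given $B$ segments, the posterior mean of $\eta_j$ is

$$
\bar\eta_j=d^{-1/2}\tanh\big(\rho_j\sqrt d\,\eta_j+\sqrt{\rho_j}\,g_j\big),\qquad \rho_j=\frac{2Ba^2}{\tau_jd}\le\rho:=\frac{2Ba^2}{\tau d},
$$

where the $g_j$ are independent standard real Gaussians, independent of $\eta$. Hence $\mathbb E\|\bar\eta\|^2\le\rho+\rho^2$. Also $\|\bar\eta\|\le\min\{1,\rho+\sqrt{\rho/d}\,\|g\|\}$, so Gaussian concentration gives

$$
\mathbb P\big(\|\bar\eta\|>3\sqrt\rho\big)\le\mathbb P\big(\|g\|>2\sqrt d\big)\le e^{-d/2}. \tag{5}
$$

To prove (i), take $B=P$ and $d=\lceil C_1K_1\rceil$, with $C_1$ so large that $\rho\le1/4$. The Bayes risk for $a\eta/2$ is at least $a^2(1-\rho-\rho^2)/4\gtrsim E_*$. The classical bound for the signal follows in the same way, by drawing an independent $\eta$ in each segment and taking $B=1$ and $d=\lceil C_1n_*\rceil$.

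To prove (ii), take $d=\lceil C_1K_2\rceil$, so that $a\le n_*^{-s}\le\sqrt D$. Define

$$
\ell(T)=\sum_{j\in J}\eta_j\operatorname{Im}T_{j1}.
$$

Then $|\ell(T)|\le\|\operatorname{Im}T\|_F$, $\ell(S^x)=a/2$ and $\mathbb E\ell(Q)=0$. In $\mathbb E\ell(\hat x^p(\hat x^p)^*)$ we may replace $\eta$ by its posterior mean given $N(p)$. By (4), (5) and the Cauchy–Schwarz inequality,

$$
\mathbb E\,\ell\big(\hat x^p(\hat x^p)^*\big)\le3\sqrt\rho\;\mathbb E\big[|\hat x_{1p}|\,\|\hat x^p_J\|\big]+e^{-d/4}\alpha^{-\mu/2}.
$$

Averaging over $p$ and using $\varepsilon_{\mathbf x}\le D$, we obtain

$$
\mathbb E\,\ell(S^{\hat x})\le3\sqrt\rho\,\big(\tfrac12+\sqrt D\big)\big(a+\sqrt D\big)+e^{-d/4}\alpha^{-\mu/2}\le 9a\sqrt{\frac{2BD}{\tau d}}+e^{-d/4}\alpha^{-\mu/2}.
$$

Since $\tau d\gtrsim C_1^{2b+1}BD$, the first term is at most $a/8$ for large $C_1$. Since $d\ge\alpha^{-2/r}$, so is the second for small $\alpha$. Therefore $\sqrt{\varepsilon_{\mathbf I}}\ge\mathbb E\,\ell(S^x+Q-S^{\hat x})\ge a/4\gtrsim K_2^{-s}$. ∎

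**Remark 1.** The proof describes the conflict. To retain the coupling between a strong component and $d$ weak ones, a method must put energy of order $\tau d/B$ into the weak components. An offset can remove the mean of this energy from the cross–spectrum, but the energy remains in the reconstructed signal.

A second obstruction comes from couplings among the weak components. We will need the following standard fact, which is [18, Theorem 4.6.1] applied to real and imaginary parts. If $W$ is a $d\times B$ matrix of independent standard complex Gaussians and $d\le B$, then

$$
\|WW^*/B-I\|\le C\sqrt{d/B}\quad\text{with probability at least }1-2e^{-d}. \tag{6}
$$

**Lemma 1.** *Let $\zeta$ have density proportional to $\exp(\zeta^*H\zeta)$ on the unit sphere of $\mathbb C^d$. If the eigenvalues of the Hermitian matrix $H$ lie in an interval of length $h\le d/2$, then $\|\mathbb E\zeta\zeta^*-I/d\|\le2h/d^2$.*

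*Proof.* We may take $H=\operatorname{diag}(h_i)$. The phases of the coordinates are then independent and uniform, so $\mathbb E\zeta\zeta^*$ is diagonal. Its entries are $m_i=\mathbb Et_i$, where $t=(|\zeta_i|^2)_i$ has density proportional to $\exp(\sum_k h_kt_k)$ on the simplex.

For $i\ne j$, the product $t_it_j$ vanishes at both ends of every chord of the simplex in the direction of $\partial_i-\partial_j$. Hence the integral of $(\partial_i-\partial_j)\big[t_it_j\exp(\sum_k h_kt_k)\big]$ is zero, that is,

$$
m_i-m_j=(h_i-h_j)\,\mathbb E\,t_it_j .
$$

Summing over $j$ gives $|dm_i-1|\le hm_i$. Thus $m_i\le2/d$ and $|m_i-1/d|\le2h/d^2$. ∎

**Proposition 2.** *Under the hypotheses of Proposition 1(ii), if $4sb\ge2b+1$, then $\varepsilon_{\mathbf I}\gtrsim K_3^{-2s}$ for every offset.*

*Proof.* By Proposition 1 we may assume $K_3\le K_2$. Put $d_0=K_3^{1/2}$, so that $d_0^{2b+3/2}=\sqrt B\,D/\alpha^2$. Take $d=\lceil C_1d_0\rceil$ with $C_1\ge1$, and let $J$ and $\tau$ be as above.

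Let $\zeta$ be uniform on the unit sphere of $\mathbb C^J$, and let the $\xi_p$ be independent standard complex Gaussians. Consider the signal supported on $J$ given by

$$
x_{jp}=\sqrt{\theta\tau_j}\;\zeta_j\xi_p,\qquad \theta=\frac1{2(2d)^{2s}\tau_{2d}}.
$$

It belongs to $\mathcal X$, and $\mathbb E\|x^p\|^2\le d^{-2s}\le D$. By (3), $B\ge d_0^{4b+1}\ge d$ for small $\alpha$, and

$$
\theta\sqrt{B/d}\;\lesssim\;C_1^{-1/2}\,\frac{d_0^{1-2s}}{D}\;\le\;C_1^{-1/2}\,n_*^{2s-(2s-1)(2b+1)}\;\le\;C_1^{-1/2}. \tag{7}
$$

The last inequality is the hypothesis $4sb\ge2b+1$.

Let $\Delta=\operatorname{diag}(\tau_j^{-1/2})_{j\in J}$. Given $\zeta$, the vectors $\Delta z^p_J$ are independent complex Gaussians with covariance $I+\theta\zeta\zeta^*$. The posterior law of $\zeta$ given $N(p)$ is therefore that of Lemma 1, with

$$
H=\frac{\theta}{1+\theta}\sum_{p'\in N(p)}\Delta z_J^{p'}(\Delta z_J^{p'})^*.
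$$

By (6) and (7), outside an event of probability $2e^{-d}$, the eigenvalues of $H$ lie in an interval of length $h\lesssim\theta(\sqrt{Bd}+\theta B)\lesssim\theta\sqrt{Bd}$. For large $C_1$, (7) also gives $h\le d/2$. Outside that event, the posterior mean $M_p$ of $\zeta\zeta^*$ thus satisfies

$$
\|\operatorname{Im}M_p\|\le\|M_p-I/d\|\lesssim\theta\sqrt B\,d^{-3/2}.
$$

In all cases $\|\operatorname{Im}M_p\|\le1$.

Now define $\ell(T)=\langle\operatorname{Im}\zeta\zeta^*,\operatorname{Im}(\Delta T_{JJ}\Delta)\rangle_F$. Then $|\ell(T)|\le\tau^{-1}\|\operatorname{Im}T\|_F$ and $\mathbb E\ell(Q)=0$, while

$$
\mathbb E\,\ell(S^x)=\frac\theta2\Big(1-\mathbb E\Big|\sum_j\zeta_j^2\Big|^2\Big)=\frac\theta2\Big(1-\frac2{d+1}\Big)\ge\frac\theta4 .
$$

Conditioning as before, $\mathbb E\ell(\hat x^p(\hat x^p)^*)\le\tau^{-1}\mathbb E\big[\|\operatorname{Im}M_p\|\,\|\hat x^p\|^2\big]$. The average of $\mathbb E\|\hat x^p\|^2$ over $p$ is at most $4D$, so

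$$
\mathbb E\,\ell(S^{\hat x})\lesssim\frac{\theta\sqrt B\,D}{\tau d^{3/2}}+\frac{e^{-d/2}\alpha^{-\mu/2}}\tau\lesssim\theta\,\big(C_1^{-2b-3/2}+d^{2s}e^{-d/2}\alpha^{-\mu/2}\big).
$$

For large $C_1$ and small $\alpha$ we get $\mathbb E\ell(S^{\hat x})\le\theta/8$. Hence $\sqrt{\varepsilon_{\mathbf I}}\ge\tau\theta/8\gtrsim d^{-2s}\asymp K_3^{-s}$. ∎

## 4. The relationship between the two reconstruction errors

### 4.1. A method with memory $B$

The one–step tSVD of [16, Section 5] keeps the entries of $zz^*$ for which $\sigma_i\sigma_j$ is large, which here means essentially $ij\le K$. We construct a reconstruction of small energy whose cross–spectrum reproduces these entries, up to a known diagonal.

Let $D_*\le D\le1$, and let $c\in(0,1)$ be a small constant, to be fixed below. Set

$$
K=\lfloor c\min(K_1,K_2,K_3)\rfloor,\quad n=\min\{K,\lfloor(D/\alpha^2)^{1/(2b+1)}\rfloor\},\quad d=\lfloor\sqrt K\rfloor,\quad m=\max(n,d).
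$$

For $m<j\le K$ let $k_j=\lfloor K/j\rfloor$, so that $1\le k_j\le d$. With $V=\alpha^2K^{2b+1}$, we have

$$
\frac VP\le K^{-2s},\qquad \frac VB\le D,\qquad \frac{\alpha^4K^{2b+3/2}}{BD^2}\le c^{3/2},\qquad n^{-2s}+\sum_{j\le n}\tau_j\lesssim D. \tag{8}
$$

Moreover $\alpha^2\log K\lesssim1$, since $P\le\alpha^{-\nu}$.

We split the segments into groups of $B$ and process each group separately. If $B$ does not divide $P$, we use $\lceil P/B\rceil$ groups with sizes in $[B/2,B]$ and weight their offsets by their sizes; this changes only constants.

In the construction, rows such as $z_j$ are restricted to one group and have length $B$. We write $Z_k$, $X_k$, $W_k$ for the first $k$ rows of $z$, $x$, $w$, and we put $S=xx^*/B$ and $S_k=X_kX_k^*/B$. We always set $\hat x_j=0$ for $j>K$. The offset is $Q=\operatorname{diag}(q_1,\dots,q_K,0,\dots)$, with leading $k\times k$ block $Q_k$, and $q_j=\tau_j$ for $j\le n$.

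**Case I: $d\le n$.** Let $R_k$ be the $B\times B$ orthogonal projection onto the span of $z_1,\dots,z_k$. Set

$$
\hat x_j=z_j\quad(j\le n),\qquad\qquad \hat x_j=z_jR_{k_j},\quad q_j=\tau_j\frac{\min(k_j,B)}B\quad(n<j\le K). \tag{9}
$$

Thus each weak component is regressed, across segments, on a few strong ones. To share notation with the next case, put $\tilde x=\hat x$, $\Gamma_k=1$ and $\delta_j=0$.

**Case II: $n<d$.** The rows $n<i\le d$ are now too noisy to be kept unchanged. For these rows put

$$
q_i=\min\big\{\tau_i,\;D/\sqrt{id}+\alpha^2i^{-2s}\big\}.
$$

For $k\le d$ define

$$
\Gamma_k=\max_{i\le k}\frac{\tau_i}{q_i},\qquad A_k=\frac{Z_kZ_k^*}B-\operatorname{diag}(\tau_i-q_i)_{i\le k},\qquad R_k=\frac{Z_k^*A_k^{-1}Z_k}B .
$$

Let $L_1$ and $L_0$ be the lower triangular Cholesky factors of $A_d$ and $Z_dZ_d^*/B$. Writing $\tilde X_k$ for the first $k$ rows of $\tilde x$, set

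$$
\tilde X_d=L_1L_0^{-1}Z_d,\qquad\qquad \tilde x_j=\frac1B\,z_jZ_{k_j}^*A_{k_j}^{-1}\tilde X_{k_j}\quad(d<j\le K).
$$

Then $\tilde X_d\tilde X_d^*=BA_d$. The first $n$ rows of $L_1$ and $L_0$ agree, so $\tilde x_j=z_j$ for $j\le n$.

Finally, put $\hat x_j=\tilde x_j$ and $\delta_j=0$ for $j\le d$. For $d<j\le K$ put

$$
q_j=\frac{12\,\tau_jk_j\Gamma_{k_j}}B,\qquad \delta_j=q_j-\frac{\tau_j\operatorname{tr}R_{k_j}}B,\qquad \hat x_j=\tilde x_j+\sqrt{\delta_j}\,g_j,
$$

where the $g_j$ are new independent rows of standard complex Gaussians. They raise the data–dependent noise power to the known level $q_j$. If $A_d$ is not positive definite, or if some $\delta_j$ is negative, the method returns zero on the group.

**Lemma 2.** *In Case I, and in Case II when $A_d$ is positive definite, for $i\le j\le K$ we have*

$$
\tilde x_i\tilde x_j^*=\begin{cases}z_iz_j^*-B(\tau_j-q_j)\mathbf 1_{i=j}&\text{if } j\le m,\\ z_iz_j^*&\text{if } j>m,\ i\le k_j,\\ z_iR_{k_j}z_j^*&\text{if } j>m,\ i>k_j.\end{cases} \tag{10}
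$$

*Proof.* In Case I this follows because the projections are nested.

In Case II the first line is the identity $\tilde X_d\tilde X_d^*=BA_d$. For $j>d$ and $k=k_j$,

$$
\tilde x_i\tilde x_j^*=\frac1B(\tilde x_i\tilde X_k^*)A_k^{-1}Z_kz_j^*.
$$

If $i\le k$, then $\tilde x_i\tilde X_k^*/B$ is the $i$–th row of $A_k$, which gives the second line. If $i>k$, then $\tilde x_i\tilde X_k^*=z_iZ_k^*$. This holds by the first line when $i\le d$, and by the second line when $i>d$, because then $k_i\ge k$. The third line follows. ∎

We call the pairs in the first two lines of (10) *direct*, and the others *indirect*. The third line is the classical positive completion of a partially specified matrix with a chordal pattern [7].

**Proposition 3.** *For a suitable $c$, the method has $\operatorname{tr}Q\lesssim D$, $\varepsilon_{\mathbf x}\lesssim D$ and $\varepsilon_{\mathbf S}\lesssim K^{-2s}$. It satisfies (4) for some $\mu$.*

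*Proof.* Until the last step we condition on $x$, work in one group, and write $\kappa=\sum_jj^{2s}S_{jj}$.

*Step 1: the offset.* In both cases $\Gamma_k\lesssim1+\alpha^2k^{2b}\sqrt{kd}/D$ and $\Gamma_k\lesssim k^{2b+2s}$. Since $jk_j\le K$, it follows that

$$
\tau_j\Gamma_{k_j}\lesssim\alpha^2j^{2b}+\frac{\alpha^4K^{2b}\sqrt{k_jd}}D,\qquad\qquad \tau_j\Gamma_{k_j}\lesssim\alpha^2K^{2b}k_j^{2s}. \tag{11}
$$

We have $\sum_{j\le m}q_j\lesssim D$, by (8), $s>1/2$ and $\alpha^2\le D$. Using the first bound in (11), together with $b>0$ and $\sum_{j>d}k_j^{3/2}\le2K^{3/2}d^{-1/2}$, we also get

$$
\sum_{j>m}q_j\lesssim\frac VB+\frac{\alpha^4K^{2b+3/2}}{BD}\lesssim D .
$$

*Step 2: the exceptional event in Case II.* Here $\alpha^2d^{2b+1}>D$. Hence $\Gamma_d\lesssim\alpha^2d^{2b+1}/D$ and, by (8),

$$
\Gamma_d\sqrt{d/B}\le Cc^{3/4}, \tag{12}
$$

with $C$ independent of $c$. In particular $d\le B$ for small $c$. For $k\le d$ define

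$$
\Omega_k=\big\{A_k\succeq\tfrac12(S_k+Q_k),\ \ \|W_k\|^2\le2B\big\}.
$$

This event depends only on the first $k$ rows of the noise, and $\Omega_d\subset\Omega_k$.

With $\Lambda=\operatorname{diag}(\sqrt{\tau_i})_{i\le d}$,

$$
A_d-S_d-Q_d=\frac{X_dW_d^*\Lambda+\Lambda W_dX_d^*}B+\Lambda\Big(\frac{W_dW_d^*}B-I\Big)\Lambda .
$$

Let $\Pi$ project onto the row space of $X_d$, whose dimension is at most $d$. With probability at least $1-4e^{-d}$, both (6) and $\|W_d\Pi\|\le C\sqrt d$ hold; the latter follows from (6) for a square matrix.

For a vector $u$, put $\beta=u^*S_du$ and $\gamma=u^*Q_du$, so that $\|\Lambda u\|^2\le\Gamma_d\gamma$. On the event just described,

$$
|u^*(A_d-S_d-Q_d)u|\le2C\sqrt{\Gamma_dd/B}\,\sqrt{\beta\gamma}+C\,\Gamma_d\sqrt{d/B}\;\gamma .
$$

By (12), we can fix $c$ so that the right side is at most $(\beta+\gamma)/2$ and so that (6) implies $\|W_d\|^2\le2B$. Thus $\mathbb P(\Omega_d^c)\le4e^{-d}$.

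*Step 3: the matrices $R_k$.* In Case II, on $\Omega_k$,

$$
R_k\preceq\frac2B\,Z_k^*(S_k+Q_k)^{-1}Z_k\preceq4I+\frac{4\Gamma_k}BW_k^*W_k .
$$

Set $R_k'=R_k\mathbf 1_{\Omega_k}$. This matrix has rank at most $k$, and $k\Gamma_k/B\lesssim1$ by (12). Therefore, for every fixed row $u$,

$$
\|R'_k\|\le12\Gamma_k,\qquad \operatorname{tr}R'_k\le12k\Gamma_k,\qquad \mathbb E(uR'_ku^*)^2\lesssim\|u\|^4. \tag{13}
$$

In particular, on $\Omega_d$ the matrix $A_d$ is positive definite and all $\delta_j\ge0$.

In Case I we take $R_k'=R_k$ and let $\Omega_d$ be the sure event; then (13) is immediate. In both cases $R_k'$ is independent of the rows $e_i$ with $i>k$.

*Step 4: decomposition of the error.* We write

$$
\frac{\hat x\hat x^*}B-Q-S=\Xi+\Theta+F+U, \tag{14}
$$

with Hermitian matrices defined as follows. For $i\le j\le K$, let $R=I$ if the pair is direct and $R=R'_{k_j}$ if it is indirect. Put

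$$
\Xi_{ij}=\frac{x_iRe_j^*+e_iRx_j^*+e_iRe_j^*-\mathbf 1_{i=j}\tau_j\operatorname{tr}R}B,\qquad \Theta_{ij}=\frac{x_i(R-I)x_j^*}B .
$$

If $\max(i,j)>K$, put $\Xi_{ij}=0$ and $\Theta_{ij}=-S_{ij}$. On $\Omega_d$ let $F=(\hat x\hat x^*-\tilde x\tilde x^*)/B-\operatorname{diag}(\delta_j)$, and let $F=0$ elsewhere. Both $\Xi$ and $F$ have mean zero. By Lemma 2, the remainder $U$ vanishes almost surely on $\Omega_d$.

In Case II, whenever the method does not return zero, we have $0\le\delta_j\le q_j$ and $\|\tilde x_j\|^2\le12d\Gamma_d\|z_j\|^2$ by (10). In Case I, $\|\hat x_j\|\le\|z_j\|$. All parameters are at most polynomial in $1/\alpha$. These bounds give (4), and they also give $(\mathbb E\|U\|_F^4)^{1/4}\le\alpha^{-C}(1+\kappa)$. Thus, in Case II,

$$
(\mathbb E\|U\|_F^2)^{1/2}\lesssim\alpha^{-C}e^{-d/4}(1+\kappa).
$$

Since $d>n_*$ in that case, this is $O(\alpha^N)(1+\kappa)$ for every $N$. The same holds for the contribution of $\Omega_d^c$ to the signal error. These terms are absorbed in the bounds below.

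The entry $\Theta_{ij}$ vanishes unless $ij>K$. By (13) and the Cauchy–Schwarz inequality, $\mathbb E|\Theta_{ij}|^2\lesssim S_{ii}S_{jj}$. Hence

$$
\mathbb E\|\Theta\|_F^2\lesssim\sum_{ij>K}S_{ii}S_{jj}\le K^{-2s}\kappa^2. \tag{15}
$$

*Step 5: the signal error.* The diagonal of (14) gives $\mathbb E\|\hat x_j\|^2/B\lesssim q_j+S_{jj}+\mathbb E|U_{jj}|$. On $\Omega_d$ we have $\hat x_j=z_j$ for $j\le n$. Therefore

$$
\frac1B\mathbb E\|\hat x-x\|_F^2\lesssim\operatorname{tr}Q+\kappa n^{-2s}+O(\alpha^N)(1+\kappa)\lesssim(1+\kappa)D. \tag{16}
$$

*Step 6: the variance.* For a direct pair,

$$
B\,\mathbb E|\Xi_{ij}|^2\lesssim\tau_jS_{ii}+\tau_iS_{jj}+\tau_i\tau_j .
$$

Each direct pair has $j\le n$ or $ij\le K$, and there are $O(K\log K)$ pairs of the second kind. The sum over direct pairs is thus $\lesssim V(\kappa+D+\alpha^2\log K)$.

For an indirect pair, (13) gives $\mathbb E\,uR^2u^*\lesssim\Gamma_{k_j}\|u\|^2$ and $\operatorname{tr}R^2\lesssim k_j\Gamma_{k_j}^2$. Hence

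$$
B\,\mathbb E|\Xi_{ij}|^2\lesssim\Gamma_{k_j}\tau_jS_{ii}+\Gamma_{k_j}\tau_iS_{jj}+\frac{\tau_i\tau_jk_j\Gamma_{k_j}^2}B .
$$

We sum over $k_j<i\le j$ and $m<j\le K$. By the second bound in (11), the first term contributes $O(\kappa V)$, since $\sum_{i>k_j}S_{ii}\le\kappa k_j^{-2s}$. So does the second term, since $\sum_{i\le j}\tau_i\le K\tau_j$ and $k_j\le j$. By the first bound in (11) and by (8), the third term contributes at most

$$
\frac KB\sum_{m<j\le K}(\tau_j\Gamma_{k_j})^2\lesssim\frac{V^2}B+\frac{\alpha^8K^{4b+5/2}\log K}{BD^2}\lesssim V(D+\alpha^2\log K).
$$

The matrix $F$ is nonzero only in Case II, where $\sum_j\delta_j\lesssim D\le V$ on $\Omega_d$. Given the data, on $\Omega_d$, its mean squared Frobenius norm is

$$
\lesssim\frac1B\Big(\frac{\|\tilde x\|_F^2}B+\sum_j\delta_j\Big)\sum_j\delta_j .
$$

The bracket is the conditional mean of $\|\hat x\|_F^2/B$, whose expectation is $O(1+\kappa)$ by (16). Altogether,

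$$
\mathbb E\|\Xi+F\|_F^2\lesssim(1+\kappa)V/B. \tag{17}
$$

*Step 7: averaging over groups.* The values of $\kappa$ in the groups average to $\kappa(x)$. Given $x$, the matrices $\Xi+F$ of different groups are independent and centred. We add their variances using (17), and we apply Minkowski's inequality to the terms $\Theta+U$ using (15). This gives

$$
\mathbb E\big[\|S^{\hat x}-Q-S^x\|_F^2\,\big|\,x\big]\lesssim(1+\kappa(x))\frac VP+(1+\kappa(x))^2K^{-2s}.
$$

The bounds on $\varepsilon_{\mathbf S}$ and $\varepsilon_{\mathbf x}$ now follow from (8), (16) and $\mathbb E\kappa(x)^2\le1$. ∎

### 4.2. The trade–off and the memory threshold

We can now answer the question of Section 2.

**Theorem 1.** *Let $b>0$ and $s>1/2$. There is a constant $C_0$ such that, for all small $\alpha$, all $1\le B\le P\le\alpha^{-\nu}$ and all $C_0D_*\le D\le1$,*

$$
K_1^{-2s}+K_2^{-2s}\;\lesssim\;\mathcal E(D,B)\;\lesssim\;K_1^{-2s}+K_2^{-2s}+K_3^{-2s}.
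$$

*Moreover, $\mathcal E(D,B)$ has exactly the order (1) under any one of the following conditions: (a) $4sb\ge2b+1$; (b) $P\le\alpha^{-(8b+2)}$; (c) $B=1$.*

*Proof.* The upper bound is Proposition 3 applied with $D/C_0$ in place of $D$.

For the lower bounds we may assume $\varepsilon_{\mathbf S}\le1$, and we check that (4) then holds. The signal $x=0$ gives $\|Q\|_F\le\sqrt{\varepsilon_{\mathbf S}}+\varepsilon_{\mathbf x}\le2$. For every signal, $0\preceq\hat x^p(\hat x^p)^*\preceq PS^{\hat x}$ and $\|S^x\|_F\le\kappa(x)$. Hence

$$
\mathbb E\|\hat x^p\|^4\le P^2\,\mathbb E\|S^{\hat x}\|_F^2\le16P^2 .
$$

Proposition 1 now gives the first two terms, and Proposition 2 gives the third under (a).

Under (b) or (c), the third term is dominated by the others. Indeed, suppose $K_3\le K_2$. By (3), $B>1$, which excludes (c). Also $K_3\ge n_*^{4b+2}$, and under (b) this is at least $K_1$. ∎

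Let $P$ and $B$ depend on $\alpha\to0$. We call a family of methods and offsets *jointly optimal* if $\varepsilon_{\mathbf x}=O(D_*)$ and $\varepsilon_{\mathbf S}=O(E_*)$. By Proposition 1(i), no estimator can improve either rate.

**Theorem 2.** *Under the hypotheses of Theorem 1, set*

$$
B_*=\max\Big\{P^{\frac{2b+1}r},\ \ \alpha^{\frac{4b+1}r}P^{\frac{4b+3}{2r}}\Big\}.
$$

*A jointly optimal family with memory $B$ exists if $B\gtrsim B_*$. Under (a) or (b), it exists only if $B\gtrsim B_*$.*

*Proof.* For $D\asymp D_*$ we have

$$
K_1=n_*P^{1/r},\qquad K_2\asymp n_*B^{1/(2b+1)},\qquad K_3\asymp(Bn_*^{4b+2})^{1/(2b+3/2)}.
$$

Thus $\min(K_2,K_3)\gtrsim K_1$ is equivalent to $B\gtrsim B_*$, and Theorem 1 applies. ∎

**Corollary 1.** *Let $b>0$, $s>1/2$ and $P\le\alpha^{-\nu}$. Consider any family of methods with memory $1$, with any offsets.*

*(i) If $\varepsilon_{\mathbf x}=O(D_*)$, then $\varepsilon_{\mathbf S}\gtrsim D_*=P^{2s/r}E_*$.*

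*(ii) If $\varepsilon_{\mathbf S}=O(E_*)$, then $\varepsilon_{\mathbf x}\gtrsim\min\{1,P^{(2b+1)/r}D_*\}$.*

*Proof.* We may assume $\varepsilon_{\mathbf x}\le1$. Put $D=\max(\varepsilon_{\mathbf x},C_0D_*)$, which is of order $\varepsilon_{\mathbf x}$ by Proposition 1(i). Both claims follow from $\varepsilon_{\mathbf S}\gtrsim(\alpha^2/D)^{2s/(2b+1)}$. ∎

**Remark 2.** By Corollary 1(i), a segment–wise method that is optimal for the signal does no better on the cross–spectrum, in order, than is possible with a single segment. For $B=1$ our construction has $n=K$ and is simply tSVD with its noise spectrum subtracted. No nonlinear segment–wise method therefore improves the order of the tSVD trade–off in the range of Theorem 1.

**Remark 3.** Corollary 1 is consistent with the equality of the two tSVD parameters proved in [16]. A white signal has no coupling between strong and weak singular components, and it is this coupling that causes the loss in Proposition 1.

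**Remark 4.** We always have $B_*\le P$, and the first term of $B_*$ is the maximum exactly under (b). For example, when $s=b=1$ the threshold is $P^{3/5}$ up to $P=\alpha^{-10}$, and $\alpha P^{7/10}$ beyond.

## 5. Beyond the offset: the plain two–step estimate

The lower bounds above apply in particular to $Q=0$. We now give three situations in which the upper bounds hold with $Q=0$ as well. The first concerns the imaginary part, on which common connectivity measures are based [13].

**Theorem 3.** *Let $b>0$, $s>1/2$, $P\le\alpha^{-\nu}$ and $Q=0$.*

*(i) Theorem 1 holds with $\varepsilon_{\mathbf I}$ in place of $\varepsilon_{\mathbf S}$, among methods satisfying (4) with any sufficiently large fixed $\mu$.*

*(ii) If $P\le\alpha^{-2}$, a jointly optimal family exists if and only if $B\gtrsim P^{(2b+1)/r}$. In that case the deterministic method (9) is jointly optimal.*

*(iii) For $B=P$, a jointly optimal family always exists.*

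*Proof.* (i) The lower bounds are Propositions 1 and 2. The offset in Proposition 3 is real, so it does not affect the imaginary part.

(ii) Necessity follows from Theorem 2. For sufficiency, take $D=D_*$ in Section 4.1. Since $K\le K_1\le n_*^2$, we are in Case I. Moreover

$$
\|Q\|_F^2\le(\operatorname{tr}Q)^2\lesssim n_*^{-4s}\le K_1^{-2s}=E_*,
$$

so dropping the offset changes only the constant.

(iii) Let $(\hat x,Q)$ be given by Proposition 3 with $B=P$ and $D=D_*$. This pair is jointly optimal, because $B_*\le P$. Put $T=S^{\hat x}$, and let $T'$ be the positive part of $T-Q$. Taking the positive part is the metric projection onto the positive semidefinite cone, which contains $S^x$. Hence

$$
\|T'-S^x\|_F\le\|T-Q-S^x\|_F .
$$

Since $-Q\preceq T-Q\preceq T$, the negative part of $T-Q$ has trace at most $\operatorname{tr}Q$, and $\operatorname{rank}T'\le\operatorname{rank}T\le P$. In particular $\|T-T'\|_1\le2\operatorname{tr}Q$, and there exist $K\times P$ matrices $x'$ with $S^{x'}=T'$.

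Choose such an $x'$ closest to $\hat x$. Minimizing over right multiplication by unitary matrices gives

$$
\frac{\|x'-\hat x\|_F^2}P=\operatorname{tr}T+\operatorname{tr}T'-2\big\|T^{1/2}T'^{1/2}\big\|_1\le\big\|T^{1/2}-T'^{1/2}\big\|_F^2\le\|T-T'\|_1 .
$$

The last step is the Powers–Størmer inequality for positive semidefinite matrices [15]. The right side is at most $2\operatorname{tr}Q\lesssim D_*$, so $x'$ is jointly optimal with zero offset. ∎

## 6. Discussion and future work

Starting from the discrepancy between regularization parameters established in [16], we have asked whether any inverse method can serve a signal and its cross–power spectrum equally well. In the mildly ill–posed model considered here, the conflict affects every method that treats segments separately. It survives nonlinearity, subtraction of the noise spectrum and, under (4), restriction to the imaginary part. It disappears once enough segments are reconstructed together, and then the two–step approach attains the same rate as the best one–step estimator.

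Our results have several limitations. They are worst–case statements up to constants, at one frequency and for disjoint rectangular windows. The construction uses the values of $s$ and $\alpha$. The M/EEG forward operator is severely ill–posed, so our exponents do not apply to it directly. A method that tunes even one parameter on the whole record has memory $P$ according to Definition 1, and is therefore not covered by Corollary 1.

Some questions also remain within the model. When $4sb<2b+1$ and the third term of (1) dominates, we have not shown that this term is necessary. Without an offset, we have not determined the memory threshold for the full cross–spectrum when $P>\alpha^{-2}$. Finally, it would be useful to know whether normalized measures such as coherence obey a similar trade–off.
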